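# A transfer theorem from point facilities to connected facilities on tree graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We locate any number of disjoint subtree facilities on a tree. Some given subtrees must be met by at least one facility, and others by at most one. Assume that every node belongs to some feasible placement of point facilities; this always holds for pure covering and pure packing problems. We prove that the natural linear system is integral, or totally dual integral, for every family of subtree facilities if and only if it is so for point facilities. For submodular costs, the problem on $n$ nodes reduces to $n$ point problems and $n$ submodular minimizations. For nonnegative submodular costs, customers at nodes and nondecreasing transportation costs, we obtain a min–max formula and a strongly polynomial algorithm for a cost allocation in the core.

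## Introduction

Point facility location on a tree has a complete duality theory. The balls of a tree have a totally balanced incidence matrix [12]. As a result, the standard relaxation of the uncapacitated facility location problem is exact, a greedy algorithm solves it, and its dual divides the optimal cost among the customers so that no group is overcharged [7, 9, 10, 14].

Tamir [13] studied the model in which the facility is a single subtree. He observed that chordality and balancedness are lost there, and looked for another property that would account for polynomial solvability. He showed that the usual objectives are submodular, so that the ellipsoid method applies. He also pointed out that the transportation cost ceases to be submodular once the selected sites may be disconnected. This leaves two separate explanations of tractability, one for many points and one for a single subtree. Neither applies to several subtrees.

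In this paper we join the two. We allow any number of disjoint subtree facilities, and describe the customers by subtrees, called regions. A region may demand at least one facility, tolerate at most one, or carry a penalty for being missed. We show that, under a mild feasibility assumption, the duality theory of the point model passes to this model without loss, although its constraint matrix need not be balanced.

The closest polyhedral results we know are those of Bárány, Edmonds and Wolsey [2] and of Aghezzaf, Magnanti and Wolsey [1] on packing and covering a tree by subtrees. There the subtrees are linked by constraints at single nodes. Tural [16] described the maximal matching polytope of a tree, which is the case where facilities and regions are edges. Tamir and Lowe [15] located several subtrees with explicit costs by dynamic programming. These works do not treat general families of regions, for which even the point problem contains set covering.

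Suppose that every node belongs to some feasible placement of point facilities. For arbitrary facility costs we prove:

(1) The natural linear system is integral for every family of subtree facilities if and only if it is integral for points. The same holds for total dual integrality (Theorem 2.4).

(2) In the integral case, modular costs are handled by a linear program with one variable for each node and each edge (Corollary 2.6).

For submodular facility costs we prove:

(3) The problem reduces in strongly polynomial time to the point problem with the same regions (Theorem 2.7).

(4) A min–max formula with nonnegative prices on the regions holds for all nonnegative submodular costs if and only if the point covering matrix is ideal (Theorem 2.9).

(5) For nonnegative submodular costs, customers at nodes and nondecreasing transportation costs, the facility location relaxation is exact, and a core allocation can be found in strongly polynomial time (Theorem 2.10).

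The main step is Theorem 2.3. It replaces any cost function on subtrees by costs on nodes, in such a way that every dual certificate of optimality for the node costs is also one for the original costs. The proofs use three familiar devices: recursion over branches of a tree, as in [2]; adjusting coefficients one at a time, as in sequential lifting [11]; and intersecting tight sets [5].

The number of facilities is not prescribed in our model. Section 3 shows that (1) fails under a bound on this number, and that it fails on every graph containing a cycle.

## 1. The formal location model

Let $T=(V,E)$ be a tree with $n\ge2$ nodes and positive edge lengths, and let $d$ be its distance function. A *subtree* is a nonempty connected set of nodes. A *point* is a subtree with one node, and a *ball* is a nonempty set $\{v\mid d(u,v)\le r\}$. Let $\mathscr H(S)$ denote the set of components of $T-S$, where $S$ is a subtree. Each of them is a *half-tree*, that is, one of the two sides of an edge.

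We are given three finite collections of subtrees, $\mathscr C$, $\mathscr D$ and $\mathscr P$, whose members are called *regions*. Repetitions are allowed, and $\mathscr D$ contains all points. Each $R\in\mathscr P$ has a real penalty $\pi_R$.

A *plan* is a set $X$ of subtrees such that each region of $\mathscr C$ meets at least one member of $X$, and each region of $\mathscr D$ meets at most one. In particular, the members of a plan are disjoint. A *point plan* is a plan consisting of points. We will use the following assumption.

**(A)** Every point belongs to some point plan.

It holds if $\mathscr C$ is empty, and also if $\mathscr D$ contains only the points.

A *cost function* $f$ assigns to each subtree a value in $\mathbb R\cup\{+\infty\}$, and is finite on points. The cost of a plan $X$ is $\sum_{S\in X}f(S)$ plus the penalties of the regions of $\mathscr P$ that $X$ misses. The location problem is to find a cheapest plan. A vector $c\in\mathbb R^V$ is viewed as the cost function that equals $c$ on points and $+\infty$ elsewhere. This gives the *point problem*.

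To restrict the facilities to a family $\mathscr F$, we give the points outside $\mathscr F$ a large integer cost, and the other subtrees outside $\mathscr F$ the cost $+\infty$. If $\mathscr F$ contains a plan, the optimal plans then lie in $\mathscr F$.

For example, consider a customer at node $v_i$ who pays $u_i(d(v_i,X))$, where $d(v_i,X)$ is the distance to the nearest facility. Let $0=r_0<\dots<r_k$ be the distances from $v_i$ to the nodes. For $j<k$, give the ball of radius $r_j$ about $v_i$ the penalty

$$u_i(r_{j+1})-u_i(r_j). \tag{1.1}$$

The balls missed by a nonempty $X$ have total penalty $u_i(d(v_i,X))-u_i(0)$. A customer that is itself a subtree, as in [13], is represented in the same way by its neighbourhoods.

When $\mathscr P$ is empty, the natural linear system for a family $\mathscr F$ has variables $x_S\ge0$, $S\in\mathscr F$, and constraints

$$\sum_{S\cap R\ne\emptyset}x_S\ge1\quad(R\in\mathscr C),\qquad \sum_{S\cap R\ne\emptyset}x_S\le1\quad(R\in\mathscr D). \tag{1.2}$$

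Its integer solutions are the plans contained in $\mathscr F$. When $\mathscr F$ is the family of points we call it the *point system*. The dual of minimizing $\sum f(S)x_S$ over (1.2) is to maximize $\sum_Ry_R$ subject to

$$\sum_{R\cap S\ne\emptyset}y_R\le f(S)\quad(S\in\mathscr F),\qquad y_R\ge0\ \ (R\in\mathscr C),\qquad y_R\le0\ \ (R\in\mathscr D). \tag{1.3}$$

The system is *integral* if all vertices of its polytope are integer. It is *totally dual integral* (TDI) if the dual has an integer optimal solution whenever $f$ is integer and the optimum is finite. A TDI system with integer right-hand sides is integral [3].

A 0–1 matrix $A$ is *ideal* if $\min\{cx\mid Ax\ge1,\ x\ge0\}$ has an integer optimal solution for every $c\ge0$. It is *Mengerian* if, in addition, the dual has one for every integer $c\ge0$. It is *perfect* if $\{x\ge0\mid Ax\le1\}$ is integral. It is *balanced* (*totally balanced*) if no submatrix is the edge–node incidence matrix of an odd cycle (of any cycle of length at least three). The last two properties survive the addition of unit rows and unit columns. The *matrix* of a collection of regions is its region–node incidence matrix.

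We will use the following known facts.

**(F1)** The matrix of any collection of balls in a tree is totally balanced [12].

**(F2)** If the rows of a balanced matrix are divided into $A_1$ and $A_2$, then the system $A_1x\ge1$, $A_2x\le1$, $x\ge0$ is TDI [6]; see also [3].

**(F3)** For totally balanced $A$ and $c\ge0$, an integer optimal solution of the covering program and an optimal dual solution can be found in strongly polynomial time. The latter is integer when $c$ is [9].

**(F4)** A multilinear polynomial in binary variables can be minimized in strongly polynomial time if its monomial–variable incidence matrix is totally balanced [4].

## 2. Transfer properties on trees

### 2.1. *Arbitrary costs*

We first describe what remains to be done in a half-tree once a facility has been placed next to it.

Let $H$ be a half-tree or $V$. An *$H$-plan* is a set $X$ of subtrees of $H$ such that:

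- every region of $\mathscr C$ contained in $H$ meets a member of $X$;
- every region of $\mathscr D$ meets at most one member of $X$, and meets none unless it is contained in $H$.

Its cost is $\sum_{S\in X}f(S)$ plus the penalties of the missed regions of $\mathscr P$ contained in $H$. Let $\tau_f(H)$ be the least cost of an $H$-plan. Thus $\tau_f(V)$ is the optimal value of the location problem.

**Lemma 2.1.** *The plans containing a subtree $S$ are exactly the sets obtained by adding to $S$ one $H$-plan for each $H\in\mathscr H(S)$. The cheapest of them costs*

$$f(S)+\sum_{H\in\mathscr H(S)}\tau_f(H).$$

**Proof.** Every other member of such a plan is disjoint from $S$, and so lies in some $H\in\mathscr H(S)$. A region that misses $S$ also lies in one such $H$, and is affected only by the members in $H$. A region that meets $S$ lies in no such $H$. If it belongs to $\mathscr C$ or $\mathscr P$, it imposes no further condition or cost. If it belongs to $\mathscr D$, all other members must avoid it. These are the conditions and costs in the definition of an $H$-plan. □

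Every half-tree belongs to $\mathscr H(\{v\})$, where $v$ is the node adjacent to it. Hence, under (A), every $\tau_f(H)$ is finite.

Now root $T$ at any node. Let $T_v$ consist of $v$ and its descendants. The *top* of a subtree is its node closest to the root. Define

$$g_f(v)=\min\Big\{f(S)+\sum_{H\in\mathscr H(S),\,H\subseteq T_v}\tau_f(H)\ \Big|\ S\text{ has top }v\Big\}. \tag{2.1.1}$$

**Lemma 2.2.** *Assume* (A), *and let*

$$c(v)=g_f(v)-\sum_{u\text{ child of }v}\tau_f(T_u),\qquad v\in V. \tag{2.1.2}$$

*Then $\tau_c(T_w)=\tau_f(T_w)$ for every node $w$.*

**Proof.** Call a set $B\subseteq T_w$ *admissible* if:

- no node of $B$ is a proper ancestor of another;
- every region of $\mathscr C$ contained in $T_w$ meets $\bigcup_{v\in B}T_v$;
- every region of $\mathscr D$ contains at most one node of $B$, and contains none unless it lies in $T_w$.

Let $\pi(B)$ be the total penalty of the regions of $\mathscr P$ that lie in $T_w$ and miss $\bigcup_{v\in B}T_v$. We claim that

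$$\tau_f(T_w)=\min\Big\{\pi(B)+\sum_{v\in B}g_f(v)\ \Big|\ B\text{ admissible}\Big\}. \tag{2.1.3}$$

Let $X$ be a set of disjoint subtrees of $T_w$. Among the tops of its members, let $B$ consist of those with no other top as an ancestor. For $v\in B$, let $S_v$ be the member with top $v$. Every remaining member lies in a component of $T_v-S_v$ for exactly one $v\in B$. We show that $X$ is a $T_w$-plan if and only if

(i) $B$ is admissible, and

(ii) for each $v\in B$ and each component $H$ of $T_v-S_v$, the members lying in $H$ form an $H$-plan.

Suppose $X$ is a $T_w$-plan. Then (i) is immediate. For (ii), a region contained in $H$ meets only members lying in $H$. A region of $\mathscr D$ that meets $H$ without lying in $H$ meets $S_v$, and therefore meets no other member.

Conversely, suppose (i) and (ii) hold. A region that meets $T_v$ either meets $S_v$ or lies in a component of $T_v-S_v$. Hence all regions of $\mathscr C$ contained in $T_w$ are met. By (ii), a region of $\mathscr D$ meets at most one member within each $T_v$. If it meets $T_v$ without lying in $T_v$, it contains $v$. By (i), it therefore cannot meet members in two different sets $T_v$, and it meets no member unless it lies in $T_w$. So $X$ is a $T_w$-plan.

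The same classification of regions shows that the cost of $X$ is the sum of $\pi(B)$, the values $f(S_v)$, and the costs of the $H$-plans in (ii). For fixed $B$, the choices in different sets $T_v$ are independent. Minimizing over them proves (2.1.3).

Neither admissibility nor $\pi(B)$ depends on $f$. Suppose inductively that $\tau_c(T_u)=\tau_f(T_u)$ for all proper descendants $u$ of $w$. Then, for every $v\in T_w$,

$$g_c(v)=c(v)+\sum_{u\text{ child of }v}\tau_c(T_u)=g_f(v).$$

Applying (2.1.3) to $c$ and to $f$ gives $\tau_c(T_w)=\tau_f(T_w)$. □

The vector in Lemma 2.2 depends on the root, and it controls only the half-trees that avoid the root. For duality we need one vector that serves all roots.

**Theorem 2.3.** *Assume* (A). *Let $f$ be a cost function, and put $\tau=\tau_f(V)$. There is a vector $c\in\mathbb R^V$ with $\tau_c(V)=\tau$ such that*

$$c(v)+\sum_{H\in\mathscr H(\{v\})}\tau_c(H)=\tau\quad\text{for every node }v, \tag{2.1.4}$$

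$$f(S)+\sum_{H\in\mathscr H(S)}\tau_c(H)\ge\tau\quad\text{for every subtree }S. \tag{2.1.5}$$

*If the penalties and the finite values of $f$ are integers, then $c$ can be chosen integer.*

**Proof.** Starting with $h=f$, take the nodes in any order. At node $v$, replace $h(\{v\})$ by

$$\tau-\sum_{H\in\mathscr H(\{v\})}\tau_h(H).$$

Suppose the optimal value is $\tau$ before this step. By Lemma 2.1, the step does not increase $h(\{v\})$, and afterwards the cheapest plan containing $\{v\}$ costs exactly $\tau$. Plans not containing $\{v\}$ keep their costs. Thus the optimal value remains $\tau$, and $\{v\}$ now belongs to an optimal plan. That plan stays optimal in later steps, since no cost ever increases.

Let $h$ be the final function, and put $c(v)=h(\{v\})$. We have $h\le f$, and Lemma 2.1 gives

$$h(S)+\sum_{H\in\mathscr H(S)}\tau_h(H)\ge\tau\quad\text{for all }S,\text{ with equality for points.} \tag{2.1.6}$$

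Root $T$ anywhere, and let $S$ have top $v$. The only member of $\mathscr H(S)$ not contained in $T_v$ is $V-T_v$, which is absent if $v$ is the root. This member is the same for all $S$ with top $v$. By (2.1.6), the minimum defining $g_h(v)$ is therefore attained at $S=\{v\}$.

It follows that (2.1.2), applied to $h$, yields our vector $c$ for every choice of the root. Each half-tree, and $V$ itself, has the form $T_w$ for a suitable root. Lemma 2.2 thus gives $\tau_c(H)=\tau_h(H)$ for all half-trees $H$ and for $H=V$. Substituting in (2.1.6) proves (2.1.4) and (2.1.5). All steps preserve integrality. □

We can now prove the transfer theorem.

**Theorem 2.4.** *Assume* (A), *and let $\mathscr P$ be empty. The system* (1.2) *is integral for every family $\mathscr F$ of subtrees if and only if the point system is integral. It is TDI for every $\mathscr F$ if and only if the point system is TDI.*

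**Proof.** Necessity is trivial. Suppose the point system is integral. Let $f$ be a cost function, and take $\tau$ and $c$ from Theorem 2.3. Let $y$ be any optimal dual solution of the point system with costs $c$. Its value is $\tau_c(V)=\tau$. We show that $y$ is also dual feasible for $f$.

Write $y[H]=\sum_{R\subseteq H}y_R$, so that $y[V]=\tau$. A region either meets a given subtree $S$ or lies in exactly one member of $\mathscr H(S)$. Hence

$$\sum_{R\cap S\ne\emptyset}y_R=\tau-\sum_{H\in\mathscr H(S)}y[H]. \tag{2.1.7}$$

Let $H$ be a half-tree, and let $Z$ be the set of nodes used by a cheapest $H$-plan for $c$. Summing the dual constraints over $Z$ gives

$$\tau_c(H)=\sum_{v\in Z}c(v)\ge\sum_Ry_R\,|R\cap Z|\ge y[H]. \tag{2.1.8}$$

To check the last inequality, first let $R\subseteq H$. Then $y_R|R\cap Z|\ge y_R$, because either $y_R\ge0$ and $|R\cap Z|\ge1$, or $y_R\le0$ and $|R\cap Z|\le1$. If $R\not\subseteq H$, the term is nonnegative for $R\in\mathscr C$ and zero for $R\in\mathscr D$.

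For every node $v$, relations (2.1.7), (2.1.8) and (2.1.4) now give

$$\tau=\sum_{R\ni v}y_R+\sum_{H\in\mathscr H(\{v\})}y[H]\le c(v)+\sum_{H\in\mathscr H(\{v\})}\tau_c(H)=\tau.$$

Equality must hold term by term. Thus $y[H]=\tau_c(H)$ for every half-tree $H$. By (2.1.7) and (2.1.5),

$$\sum_{R\cap S\ne\emptyset}y_R=\tau-\sum_{H\in\mathscr H(S)}\tau_c(H)\le f(S)$$

for every subtree $S$. So $y$ is dual feasible for $f$, and its value equals the cost of a plan.

Since $f$ may be any real function, (1.2) is integral for the family of all subtrees. The polytope of a smaller family is a face of that polytope, and is integral too.

Finally, suppose the point system is TDI, and hence integral. Let (1.2) be feasible for $\mathscr F$, and let $f$ be integer on $\mathscr F$. By the integrality just proved, $\mathscr F$ contains a plan. Extend $f$ as in Section 1. Then $c$ is integer, so $y$ can be chosen integer. It is an optimal solution of (1.3). □

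**Corollary 2.5.** *The following hold for every family $\mathscr F$ of subtrees.*

(a) *If $\mathscr D$ contains only the points and the matrix of $\mathscr C$ is ideal (Mengerian), then* (1.2) *is integral (TDI).*

(b) *If $\mathscr C$ is empty and the matrix of $\mathscr D$ is perfect, then* (1.2) *is integral.*

(c) *If the matrix of $\mathscr C\cup\mathscr D$ is balanced, in particular if all regions are balls, then* (1.2) *is TDI.*

**Proof.** Assumption (A) holds in (a) and (b), and (b) is immediate.

In (a) the point system is $Ax\ge1$, $0\le x\le1$. Given $c$, solve the covering program and its dual for the costs $\max\{c(v),0\}$. Add all nodes of negative cost to the cover, and give the constraint $x_v\le1$ the multiplier $\min\{c(v),0\}$. The resulting primal and dual solutions have equal values. Hence the point system is integral (TDI).

For (c), attach a new leaf to a node of each $R\in\mathscr C$, and add this leaf to $R$ only. Add the new points to $\mathscr D$. The matrix remains balanced. Any node together with all the new leaves forms a point plan, so (A) holds in the enlarged tree. Apply (F2) and Theorem 2.4 to the original family $\mathscr F$. For this family the added constraints read $0\le1$, and can be discarded. □

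Taking both $\mathscr F$ and $\mathscr C$ to be the edges of $T$ in (c) gives the maximal matching polytope of [16].

If costs are sums of node and edge weights, the exponential number of variables can be avoided. Let $E(R)$ denote the set of edges of $R$.

**Corollary 2.6.** *Suppose* (1.2) *is integral for the family of all subtrees. Then the following constraints define an integral polytope in $\mathbb R^{V\cup E}$:*

$$0\le\xi_e\le\xi_v\le1\quad(v\text{ an end of }e),$$

$$\sum_{v\in R}\xi_v-\sum_{e\in E(R)}\xi_e\ \begin{cases}\ge1,&R\in\mathscr C,\\ \le1,&R\in\mathscr D.\end{cases}$$

**Proof.** Put $\xi_v=\sum_{S\ni v}x_S$ and $\xi_e=\sum_{S:\,e\in E(S)}x_S$. A nonempty intersection $S\cap R$ has one more node than edges. So the expression displayed for $R$ equals $\sum_{S\cap R\ne\emptyset}x_S$, and this map sends solutions of (1.2) into the new polytope.

The map is onto. Given $\xi$ and $t\in(0,1]$, the nodes and edges of value at least $t$ form a forest. Let $x_S$ be the measure of the set of $t$ for which $S$ is a component of this forest. Then $x$ maps to $\xi$ and satisfies (1.2). Since integer vectors map to integer vectors, the image is integral. □

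### 2.2. *Submodular costs*

As in [13], a family $\mathscr F$ of subtrees is *intersecting* if it contains the union and the intersection of any two members that meet. A real function $f$ on $\mathscr F$ is *submodular* if

$$f(S_1\cup S_2)+f(S_1\cap S_2)\le f(S_1)+f(S_2)$$

for all such pairs, and *modular* if equality always holds. Examples include length, diameter, cut value, and total or maximum node weight [13]. The indicator that $S$ meets a fixed subtree $R$ is modular, since it equals $|S\cap R|-|E(S)\cap E(R)|$.

In algorithmic statements, $f$ is given by a value oracle and a bound on $|f|$. For each node, the members of $\mathscr F$ containing it form a lattice family. We assume that this family is given in the standard way, by its least and largest members and the implications between nodes. A submodular function can then be minimized over it in strongly polynomial time, also when some nodes are forbidden [8].

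**Theorem 2.7.** *Assume* (A). *Let $f$ be submodular on an intersecting family $\mathscr F$ that contains a plan, and let the penalties have arbitrary signs. A cheapest plan in $\mathscr F$ can be found by at most $n$ submodular minimizations, $n$ point problems with the same regions and penalties, and strongly polynomial additional work.*

**Proof.** Extend $f$ as in Section 1, root $T$, and process the nodes from the leaves upward. At node $v$, the values $\tau_f(T_u)$ are known for all proper descendants $u$. For $S$ with top $v$, the sum in (2.1.1) equals

$$\sum_{w\in S}\ \sum_{u\text{ child of }w}\tau_f(T_u)-\sum_{w\in S-\{v\}}\tau_f(T_w),$$

which is modular in $S$. The members of $\mathscr F$ with top $v$ form a lattice family. One submodular minimization and a comparison with $S=\{v\}$ therefore give $g_f(v)$ and a minimizer $S_v$. Define $c(v)$ by (2.1.2).

By Lemma 2.2, $\tau_f(T_v)=\tau_c(T_v)$. If $v$ is the root, computing this value is a point problem. Otherwise, solve the point problem with costs $c$ on $T_v$, a sufficiently negative cost at the parent of $v$, and zero elsewhere. By (A), its solution contains the parent. By Lemma 2.1, its part in $T_v$ is a cheapest $T_v$-plan for $c$.

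The highest nodes of this $T_v$-plan form a set $B$ attaining (2.1.3). To recover an optimal plan, start with the set $B$ found at the root. For each $v\in B$, select $S_v$ and continue in the components of $T_v-S_v$.

Each value $g_f(v)$ or $\tau_f(T_v)$ is a sum of at most $n$ facility costs and some of the penalties. Hence all numbers have polynomial size. □

Point costs are themselves submodular on the family of points. So, under (A), the two problems are polynomially equivalent for every class of regions. In particular, we can solve the multi-facility version of the model of [13] with customers at nodes, including obnoxious customers and a center term.

**Corollary 2.8.** *Let $f$ be submodular on a nonempty intersecting family $\mathscr F$. Let $v_1,\dots,v_p$ be nodes, let $u_1,\dots,u_p$ be arbitrary real functions, and let $w_1,\dots,w_p$ be nondecreasing. Then*

$$\sum_{S\in X}f(S)+\sum_{i=1}^pu_i(d(v_i,X))+\max_{1\le i\le p}w_i(d(v_i,X))$$

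*can be minimized in strongly polynomial time over the nonempty sets $X$ of disjoint members of $\mathscr F$.*

**Proof.** The last term has at most $np$ possible values $\theta$. For each, let $\mathscr C$ consist of the balls $\{v\mid w_i(d(v_i,v))\le\theta\}$, and skip $\theta$ if one of these sets is empty. Let $\mathscr D$ consist of the points, and define $\mathscr P$ by (1.1).

In the point problem, replace the covering constraints by large penalties. Let the binary variable $\eta_v$ equal 1 when $v$ is not selected. The objective becomes

$$\sum_vc(v)(1-\eta_v)+\sum_R\pi_R\prod_{v\in R}\eta_v,$$

which can be minimized by (F1) and (F4). Apply Theorem 2.7 for each $\theta$, and take the best of the resulting plans. □

The dual (1.3) has negative multipliers for the disjointness constraints, so it does not yet divide the cost among the customers. Submodularity allows us to remove these multipliers. Call a subfamily of $\mathscr F$ a *cover* if it meets every region of $\mathscr C$. Its members may overlap.

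**Theorem 2.9.** *The matrix of $\mathscr C$ is ideal if and only if*

$$\min_{X\text{ cover}}\ \sum_{S\in X}f(S)=\max\Big\{\sum_{R\in\mathscr C}y_R\ \Big|\ y\ge0,\ \sum_{R\cap S\ne\emptyset}y_R\le f(S)\ \ (S\in\mathscr F)\Big\} \tag{2.2.1}$$

*for every intersecting family $\mathscr F$ containing a cover and every nonnegative submodular $f$ on $\mathscr F$. The matrix is Mengerian if and only if, in addition, the maximum is attained by an integer vector whenever $f$ is integer.*

**Proof.** The "if" statements follow by taking the family of points.

For the converse, let $\mathscr D$ consist of the points. Replacing two intersecting members of a cover by their union does not increase its cost. Hence some cheapest cover is a plan. Let $\tau$ be its cost. By Corollary 2.5(a), there are $y\ge0$ on $\mathscr C$ and $z\ge0$ on $V$ with $\sum_Ry_R-\sum_vz_v=\tau$ and

$$s(S):=f(S)+\sum_{v\in S}z_v-\sum_{R\cap S\ne\emptyset}y_R\ge0\qquad(S\in\mathscr F).$$

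They can be chosen integer if the matrix is Mengerian and $f$ is integer. The function $s$ is submodular and nonnegative. So if two members with $s=0$ meet, their intersection also has $s=0$.

Fix a node $v$, and take the regions $R\in\mathscr C$ one at a time. Decrease both $y_R$ and $z_v$ by

$$\min\Big\{y_R,\ z_v,\ \min\{s(S)\mid S\in\mathscr F,\ v\in S,\ S\cap R=\emptyset\}\Big\},$$

where an empty minimum is $+\infty$. This preserves feasibility, the dual value and integrality. It never increases $s(S)$ for a member $S$ containing $v$.

We claim that $z_v=0$ after this pass. Suppose not. Some member containing $v$ has $s=0$, since otherwise we could decrease $z_v$ alone and obtain a dual value above $\tau$. Let $S_0$ be the intersection of all such members, so that $s(S_0)=0$. If $y_R>0$, the step for $R$ was stopped by a member that contains $v$, misses $R$, and still has $s=0$. Thus $S_0$ misses every region with $y_R>0$. This gives $s(S_0)\ge f(S_0)+z_v>0$, a contradiction.

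After one pass for each node we have $z=0$. Then $y$ is feasible in (2.2.1) and has value $\tau$. Weak duality completes the proof. □

For the family of points and a balanced matrix, (2.2.1) is the covering theorem of [6]. For a star whose regions are leaves and whose facilities contain the center, it is Edmonds' formula for the rank function of a polymatroid [5]. Theorem 2.9 contains both statements.

We next apply it to transportation costs. For a nonempty set $J\subseteq\{1,\dots,p\}$ of customers at nodes, define

$$\gamma(J)=\min_{\emptyset\ne X\subseteq\mathscr F}\Big\{\sum_{S\in X}f(S)+\sum_{i\in J}u_i(d(v_i,X))\Big\}.$$

A vector $q$ is in the *core* if $\sum_{i\in J}q_i\le\gamma(J)$ for every such $J$, with equality for the set of all customers. Write $a^+=\max\{a,0\}$.

**Theorem 2.10.** *Let $f$ be nonnegative and submodular on a nonempty intersecting family $\mathscr F$. Let each $u_i$ be nondecreasing, with $u_i(0)=0$. Then*

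$$\gamma(\{1,\dots,p\})=\max\Big\{\sum_iq_i\ \Big|\ \sum_i\big(q_i-u_i(d(v_i,S))\big)^+\le f(S)\ \ (S\in\mathscr F)\Big\}. \tag{2.2.2}$$

*Every maximizer is in the core. A nonnegative maximizer can be found in strongly polynomial time, and it can be chosen integer if all costs are integer.*

**Proof.** Let $q$ be feasible in (2.2.2), and fix $J$ and $X$. Assigning each customer to a nearest member of $X$ gives

$$\sum_{i\in J}\big(q_i-u_i(d(v_i,X))\big)\le\sum_{S\in X}\sum_i\big(q_i-u_i(d(v_i,S))\big)^+\le\sum_{S\in X}f(S).$$

Hence $\sum_{i\in J}q_i\le\gamma(J)$. It remains to construct a feasible $q$ with equality for the set of all customers.

Associate with customer $i$ a copy of the region $V$ and the balls of (1.1). For each of these balls $R$, attach a new leaf to $v_i$ and add it to $R$ only. Add this leaf to $\mathscr F$ as a point of cost $\pi_R\ge0$. Put all these regions in $\mathscr C$. The enlarged family is intersecting, its cost function is submodular, and a cheapest cover costs $\gamma(\{1,\dots,p\})$. By (F1) the matrix of $\mathscr C$ is totally balanced, and by (F2) it is Mengerian.

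Take $y$ from Theorem 2.9, and let $q_i$ be the sum of $y_R$ over the regions of customer $i$. The constraints of the new leaves give $y_R\le\pi_R$. For an original member $S$, the balls of customer $i$ that miss $S$ have total penalty $u_i(d(v_i,S))$. Thus $(q_i-u_i(d(v_i,S)))^+$ is at most the sum of $y_R$ over the regions of $i$ that meet $S$. Summing over $i$ shows that $q$ is feasible, and its value is the required one.

For the time bound, each of the steps in Theorem 2.3 needs one run of the procedure of Theorem 2.7, rooted at the node being treated. Only costs of points have been lowered, and that procedure examines points separately. By (F3) and the construction in Corollary 2.5(a), the point problems and the final point dual are solvable in strongly polynomial time. The proof of Theorem 2.4 uses this dual solution unchanged. Finally, the proof of Theorem 2.9 needs one submodular minimization for each pair of a node and a region. □

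The maximum in (2.2.2) is the dual of the standard facility location relaxation, with one potential facility for each member of $\mathscr F$. For points, the equality is Kolen's theorem [10]. For the family of all subtrees, adding a large constant to $f$ forces a single facility. Thus (2.2.2) also gives a min–max formula for the median model of [13] with nondecreasing costs and customers at nodes.

When the matrix is not ideal, the integrality gap is still controlled by the point problem.

**Proposition 2.11.** *Let $\alpha\ge1$. Suppose that for every subcollection of $\mathscr C$ and all nonnegative node costs, a cheapest cover by points costs at most $\alpha$ times the fractional optimum. Then, for $\mathscr F$ and $f$ as in Theorem* 2.9, *the minimum in* (2.2.1) *is at most $(1+\sqrt\alpha)^2$ times the maximum.*

**Proof.** Let $x$ be an optimal fractional cover. Its cost $L$ equals the maximum in (2.2.1). Root $T$, and put $\lambda=\sqrt\alpha/(1+\sqrt\alpha)$. If two subtrees meet, one contains the top of the other.

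Consider first the regions $R$ for which the members with top in $R$ have total weight at least $\lambda$. Give each node the least cost of a member with that top, or a large cost if there is none. Moving the weight $x_S/\lambda$ to the top of each $S$ gives a fractional point cover of these regions. They can therefore be covered by members of $\mathscr F$ at cost at most $\alpha L/\lambda$.

The top of every other region lies in members of total weight at least $1-\lambda$. A collection of points has an ideal matrix. By Theorem 2.9, these tops can be covered at cost at most $L/(1-\lambda)$. The two bounds add up to $(1+\sqrt\alpha)^2L$. □

## 3. Concluding remarks

Balancedness and submodularity turn out to play different parts in one theory. Under (A), integrality depends only on the regions, and can be tested on point facilities. Submodularity makes the optimization efficient and allows the whole cost to be charged to the customers. Four examples show the limits of these statements.

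First, the tree is essential. Divide a cycle of a graph into three paths, each pair sharing one end, and let the points be the only regions. The point system defines a cube. Weight $1/2$ on each path satisfies (1.2), but a plan contains at most one of the paths.

Second, the right-hand side 1 cannot be replaced by 2. Take the tree with edges $au$, $bu$, $uv$, $vc$. Let $\mathscr C$ consist of $\{a,u\}$, $\{b,u\}$ and $\{v,c\}$, and allow at most two facilities. In the order $a,u,b,v,c$ the point system has consecutive ones in each row, so it is totally unimodular. Let $\mathscr F$ consist of the three leaves, at cost 0, and $\{u,v\}$, at cost 1. Weight $1/2$ on all four is feasible and costs $1/2$, while every integer solution costs 1.

Third, (A) cannot be omitted from Theorem 2.4. Start with a covering instance whose matrix is not ideal, and attach a path with two new nodes $u,v$. Put $\{u\}$ and $\{v\}$ in $\mathscr C$, and $\{u,v\}$ in $\mathscr D$. The point system becomes infeasible, and so is trivially integral. The old points together with the facility $\{u,v\}$ retain the original fractional vertices.

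Fourth, Theorem 2.9 needs submodularity. On a star with three leaves, let the leaves be the regions. Give the whole star cost 2 and every other subtree cost 1. A cheapest cover costs 2, while the maximum in (2.2.1) is $3/2$.

We do not know whether the factor $(1+\sqrt\alpha)^2$ in Proposition 2.11 can be replaced by one that tends to 1 as $\alpha$ tends to 1.
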